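# Models That Attain the Weighted Bayesian Cramér-Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound on the mean-squared error (MSE) is best understood through the problems in which it is attained. The Bayesian Cramér-Rao bound (BCRB) is attained only with Gaussian posteriors, which most priors do not allow. Aharon and Tabrikian observed that the scalar weighted BCRB (WBCRB) is attained more widely, and they extended the bound to symmetric positive-definite matrix weights. This paper determines how widely. For any regular prior, in any dimension, and any experiment with a positive likelihood, we prove that there is a model with the same prior and the same distribution of the minimum MSE (MMSE) estimate in which the matrix WBCRB holds with equality. Conversely, every nondegenerate model that attains the bound is generated by a single convex function, whose inverse Hessian is the weight. If the parameter is scalar, or if the estimate stays in a compact part of the parameter space, the model is unique, and it exists exactly when the estimate strictly precedes the prior in convex order. The proof extends the moment-measure theorem of Cordero-Erausquin and Klartag from one distribution to a pair of distributions in convex order.

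## I. Introduction

MSE lower bounds are used in place of the optimal estimation error when that error is hard to compute, so it matters when the two coincide. For the non-Bayesian Cramér-Rao bound, equality characterizes exponential families [3]. For the BCRB [1], the parameter must be the sum of its estimate and independent Gaussian noise. For example, no experiment attains the BCRB if the prior has bounded support.

Weighted versions of the BCRB were introduced in [4]–[6]. The best weight in the class of [6] was found by Tsang [7], who did not address attainability, and a recent variant appears in [8]. Aharon and Tabrikian [2] derived a matrix WBCRB with a symmetric positive-definite weight, and gave a closed-form weight aimed at asymptotic tightness. For a scalar parameter, they also showed that equality forces the posteriors to form an exponential family. Equality in related Bayesian bounds was studied in [9], [10], where the main examples come from conjugate priors [11]. These results test a given model for equality. To our knowledge, the following question has not been asked:

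*Given a prior, which distributions of the MMSE estimate, and hence which MMSE matrices, occur in a model that attains the WBCRB?*

We show that essentially all of them do.

The closest earlier results come from convex geometry and optimal transport. Cordero-Erausquin and Klartag [13], extending [14], proved that every centered distribution not carried by a hyperplane is the image of a density $e^{-U}$ under $\nabla U$, for an essentially unique convex $U$. Fathi [15] used this to construct symmetric positive Stein kernels. In our terms, these results settle the case of no observations. Strassen [12] showed that the convex order describes the possible distributions of a conditional mean. Distinguished couplings that realize this order include Bass martingales [16] and martingale Schrödinger bridges [17]. Our coupling has a different form: its conditional distributions are exponential tilts in a transformed parameter, and the tilt equals the conditional mean. For uniform priors on lattice polytopes, with estimates uniform on the interior lattice points, our variational problem is a toric form of one studied in Kähler geometry [18].

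This paper contributes the following:

- A description of all nondegenerate models that attain the matrix WBCRB.
- A necessary and sufficient condition for such a model to exist with a prescribed prior and a prescribed distribution of the estimate.
- Uniqueness of the model for scalar parameters, for compactly supported estimates, and in general under an integrability condition.
- An extension of the theorem of [13] to pairs of distributions.

The notation is as follows. The parameter $\theta$ lies in an open convex set $\Omega\subseteq\mathbb R^M$. Its prior $\pi$ has a finite second moment and a positive $C^1$ density $f_\theta$ on $\Omega$. An *experiment* is any joint distribution of $\theta$ and an observation $x$. A *model* is an experiment whose joint density $f(x,\theta)$ is $C^1$ in $\theta$; the observation may be discrete. The MMSE estimate is $t=\mathrm E[\theta|x]$, and its distribution is $\rho$. An experiment is *nondegenerate* if $\rho$ is not carried by a hyperplane. The divergence of a matrix is taken row by row. Convex functions may take the value $+\infty$ and are lower semicontinuous, and $U^*(\theta)=\sup_\eta\{\theta\cdot\eta-U(\eta)\}$.

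Section II reviews the WBCRB. Section III states the main results, and Section IV gives their extension to general priors. Examples appear in Section V, and Section VI concludes.

## II. Background and Motivation

### A. WBCRB

Let $W(\theta)$ be a $C^1$ symmetric positive-definite matrix function, and define

$$\psi=W\nabla_\theta\log f+\operatorname{div}W,\qquad F=\mathrm E[\psi\psi^T].\tag{1}$$

We call $W$ *admissible* if it meets two conditions.

**C1)** $\mathrm E\|W\|<\infty$ and $\mathrm E|\psi|^2<\infty$.

**C2)** For almost every $x$ there are compactly supported Lipschitz functions $\chi_k:\Omega\to[0,1]$ such that $\chi_k\to1$ pointwise and $\int|W\nabla\chi_k|\,f(x,\theta)\,d\theta\to0$.

Condition C2 says that integration by parts leaves no boundary term. It follows from C1 if $Wf$ tends to zero at $\partial\Omega$, as assumed in [2]. To see this, cut off across a shell of width $\delta$ along $\partial\Omega$ and across $R\le|\theta|\le2R$, then let $\delta\to0$ and $R\to\infty$.

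Since $\psi f=\operatorname{div}(Wf)$, an admissible weight satisfies $\mathrm E[g\psi|x]=-\mathrm E[W\nabla g|x]$ for bounded Lipschitz $g(\theta)$. Taking constants and truncated coordinates for $g$ gives $\mathrm E[\psi|x]=0$ and $\mathrm E[\theta\psi^T]=-\mathrm E[W]$. In particular, $F$ is invertible. The Cauchy-Schwarz inequality now gives the matrix WBCRB of [2],

$$\mathrm{MSE}(\hat\theta)\succeq\mathrm E[W]\,F^{-1}\,\mathrm E[W].\tag{2}$$

### B. Equality in the WBCRB

Equality holds in (2) if and only if

$$\hat\theta(x)-\theta=C\psi\quad\text{a.s.},\qquad C=\mathrm E[W]F^{-1}.\tag{3}$$

We call a model *efficient* if (3) holds for some estimator and some admissible weight. Conditioning on $x$ shows that this estimator is $t$.

In every experiment the MMSE matrix equals $\operatorname{Cov}(\theta)-\operatorname{Cov}(t)$, so it is determined by $\pi$ and $\rho$. Jensen's inequality gives $\int g\,d\rho\le\int g\,d\pi$ for convex $g$, and by [12] every $\rho$ with this property arises in some experiment. We write $\rho\prec\pi$ if the two means agree and

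$$\int g\,d\rho<\int g\,d\pi\tag{4}$$

for every $\pi$-integrable convex $g$ that is not affine on $\Omega$.

Equality in the BCRB requires $\pi=\rho*\mathcal N(0,\Sigma)$. For a given prior, this leaves at most a finite-dimensional family of distributions $\rho$. The next section shows that equality in the WBCRB requires little more than Jensen's inequality.

## III. Efficient Models

Subsection III-A identifies the form of an efficient model. Subsections III-B and III-C treat existence and uniqueness, and Subsection III-D gives two consequences.

### A. Structure

**Theorem 1 (Form of an efficient model).** *Suppose that a nondegenerate model satisfies (3). Then there is $\varphi\in C^3(\Omega)$ with $\nabla^2\varphi\succ0$ such that $CW=(\nabla^2\varphi)^{-1}$ and, for almost every $x$,*

$$f_{\theta|x}(\theta|x)=\frac{\det\nabla^2\varphi(\theta)}{Z(t)}\exp\big\{\varphi(\theta)+(t-\theta)\cdot\nabla\varphi(\theta)\big\},\tag{5}$$

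*where $Z(t)$ is a normalizing constant. The model determines $\varphi$ up to an affine function.*

*Proof.* See Appendix A.

We call $\varphi$ the *potential* of the model. A quadratic potential gives the Gaussian posteriors of the BCRB, and for $M=1$ the formula reduces to the condition in [2]. By (5), $t$ is a sufficient statistic, and its likelihood is an exponential family with natural parameter $\eta=\nabla\varphi(\theta)$.

### B. Existence

The posteriors (5) must average to the prior. When $\pi$ and $\rho$ are prescribed, this is a nonlocal Monge-Ampère equation for $\varphi$:

$$\det\nabla^2\varphi(\theta)\int\frac{e^{\varphi(\theta)+(t-\theta)\cdot\nabla\varphi(\theta)}}{Z(t)}\,\rho(dt)=f_\theta(\theta).\tag{6}$$

The following assumption is used only to prove that the solution is smooth. For $M=1$, every prior of Section I is called *regular*. For $M\ge2$, a prior is *regular* if $f_\theta\in C^\infty(\Omega)$, $\mathrm Ee^{a|\theta|}<\infty$ for some $a>0$, and $\pi$ is locally doubling. The last condition means that for each ball there is a constant $c$ with $\pi(\mathcal E)\le c\,\pi(\frac12\mathcal E)$ for all ellipsoids $\mathcal E$ in that ball centered in $\overline\Omega$.

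Local doubling holds whenever $f_\theta=h\prod_{i=1}^m g_i^{\alpha_i}$, where $h$ is positive and continuous on $\overline\Omega$, the $g_i\ge0$ are concave, and $\alpha_i\ge0$. This follows from $g_i(\frac{z+\theta}2)\ge\frac12g_i(\theta)$. Regular priors therefore include finite Gaussian mixtures, uniform priors on convex bodies, Dirichlet priors with parameters at least one, and the Gaussian-beta prior of [2].

**Theorem 2 (Existence).** *Let the prior be regular, and let $\rho$ be a distribution on $\Omega$ that is not carried by a hyperplane. The following are equivalent.*

1. *$\rho$ is the distribution of the MMSE estimate in an efficient model.*
2. *$\rho$ is the distribution of the MMSE estimate in some experiment whose posterior has support $\overline\Omega$ with positive probability.*

*If $M=1$, or if $\operatorname{supp}\rho$ is a compact subset of $\Omega$, both are equivalent to $\rho\prec\pi$. The implication $2\Rightarrow1$ also holds for degenerate $\rho$.*

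*Proof.* See Appendix D.

### C. Uniqueness

We call two nondegenerate efficient models *equivalent* if they give the same joint distribution of $(t,\theta)$. Since $t$ is sufficient, either observation can then be simulated from the other.

**Theorem 3 (Uniqueness).** *Two nondegenerate efficient models with the same $\pi$ and $\rho$ are equivalent in each of the following cases:*

1. *$M=1$;*
2. *$\operatorname{supp}\rho$ is a compact subset of $\Omega$;*
3. *both potentials are $\pi$-integrable.*

*Moreover, suppose that in the experiment of Theorem 2 the posterior dominates a positive multiple of the prior with positive probability. Then the efficient model can be chosen with a $\pi$-integrable potential.*

*Proof.* See Appendix D.

In particular, for a regular prior, the nondegenerate efficient models with finitely many outcomes correspond, up to equivalence, one-to-one to the finitely supported nondegenerate $\rho\prec\pi$ on $\Omega$.

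### D. Consequences

**Proposition 4 (Attained MMSE matrices).** *Let the prior be regular, and let $\Sigma$ be the MMSE matrix of an arbitrary experiment. If its likelihood is positive, some efficient model has MMSE matrix $\Sigma$. In all cases, for every $0<\delta\le1$, some efficient model has MMSE matrix $(1-\delta)\Sigma+\delta\operatorname{Cov}(\theta)$.*

*Proof.* The first claim follows from Theorem 2. For the second, erase the observation with probability $\delta$. After an erasure the posterior equals the prior, so Theorem 2 applies. ∎

The efficient model also achieves its accuracy with the least weighted Fisher information.

**Proposition 5 (Least information).** *Let a nondegenerate efficient model have MMSE matrix $\Sigma$, conditional Fisher information matrix $J_D(\theta)$, and weight $W=(\nabla^2\varphi)^{-1}$. Consider another model with the same prior, a zero-mean conditional score, and Fisher information matrix $\tilde J_D(\theta)$, for which $W$ is admissible. If its MMSE matrix is at most $\Sigma$, then*

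$$\mathrm E[W\tilde J_DW]\succeq\mathrm E[WJ_DW].$$

*Proof.* In the efficient model $\psi=t-\theta$, so $F=\mathrm E[W]=\Sigma$. In the other model, (2) gives $\Sigma\tilde F^{-1}\Sigma\preceq\Sigma$, and hence $\tilde F\succeq F$. Both scores have zero mean. Therefore $F-\mathrm E[WJ_DW]$ and $\tilde F-\mathrm E[W\tilde J_DW]$ both equal the second moment matrix of $\operatorname{div}(Wf_\theta)/f_\theta$. ∎

## IV. Extension to General Priors

Theorems 2 and 3 rest on a weak form of (6) that needs no density. In this section and in Appendices B and C, $\pi$ is any distribution with a finite first moment that is not carried by a hyperplane. The set $\Omega$ is the interior of the convex hull of its support. The distribution $\rho$ has a finite first moment and satisfies $\rho(\Omega)=1$.

For a convex function $U$, define

$$Z(t)=\int e^{t\cdot\eta-U(\eta)}d\eta,\qquad q_t(\eta)=\frac{e^{t\cdot\eta-U(\eta)}}{Z(t)},\qquad\varphi=U^*.\tag{7}$$

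We say that $U$ *solves* $(\pi,\rho)$ if the following hold.

**S1)** For $\rho$-almost every $t$, $0<Z(t)<\infty$ and $q_t$ belongs to the Sobolev space $W^{1,1}(\mathbb R^M)$.

**S2)** If $t\sim\rho$ and $\eta|t\sim q_t$, then $\theta=\nabla U(\eta)$ has distribution $\pi$.

Under S1, $\nabla q_t=(t-\nabla U)q_t$ integrates to zero. Thus $\mathrm E[\theta|t]=t$ holds automatically.

**Theorem 6 (General priors).**

1. *A solution exists if and only if there is a pair $t\sim\rho$, $\theta\sim\pi$ with $\mathrm E[\theta|t]=t$, such that the conditional distribution of $\theta$ has the same support as $\pi$ with positive probability. Given such a pair, the solution can be chosen so that $\mathrm E[\varphi(\theta)|t]<\infty$ a.s. for that pair.*
2. *If a solution exists, then $\rho\prec\pi$. The converse holds if $M=1$ or if $\operatorname{supp}\rho$ is a compact subset of $\Omega$.*
3. *In each of the three cases of Theorem 3, the potentials of any two solutions differ by an affine function.*

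*Proof.* See Appendices B and C.

When $\rho$ is the point mass at the mean of $\pi$, this is [13, Theorem 2], with S1 in the role of essential continuity. The extension is possible because the estimates in the next lemma have constants that do not depend on $t$.

**Lemma 7.** *Suppose that S1 holds at $t$. Let $\eta\sim q_t$ and $\theta=\nabla U(\eta)$. Then*

$$\mathrm E[\eta\cdot(\theta-t)]=M,\tag{8}$$

$$\mathrm E\varphi(\theta)-\varphi(t)\le M,\tag{9}$$

$$\log Z(t)\ge\varphi(t)-M-M\log\mathrm E|\theta-t|.\tag{10}$$

*Proof.* The convex function $V(\eta)=U(\eta)-t\cdot\eta$ satisfies $0<\int e^{-V}<\infty$. It therefore tends to infinity and has a minimizer $\eta_0$, with $V(\eta_0)=-\varphi(t)$. Since $U(\eta)+\varphi(\theta)=\theta\cdot\eta$,

$$(\eta-\eta_0)\cdot(\theta-t)=[V(\eta)-V(\eta_0)]+[\varphi(\theta)-\varphi(t)-\eta_0\cdot(\theta-t)].$$

Both brackets are nonnegative. Integrating $-(\eta-\eta_0)\cdot\nabla q_t$ by parts against expanding radial cutoffs shows that the left side has mean $M$. As $\mathrm E\theta=t$, this proves (8) and (9). It also gives $-\mathrm E\log q_t\le M-\varphi(t)+\log Z(t)$. Jensen's inequality and the Sobolev inequality give

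$$\mathrm E\log q_t\le M\log\|q_t\|_{M/(M-1)}\le M\log\|\nabla q_t\|_1=M\log\mathrm E|\theta-t|,$$

where $M/(M-1)=\infty$ for $M=1$. This proves (10). ∎

## V. Examples

### A. Variance and Direction-of-Arrival Estimation

Let $x|\theta\sim\mathcal N(0,\theta I_N)$ with a beta prior, as in the first example of [2]. The optimized bound was reported there to be numerically very close to the error of the maximum a-posteriori estimator. Nevertheless, no admissible weight attains the bound.

Indeed, $t$ is strictly increasing in $S=|x|^2$, so the model is nondegenerate. The log-likelihood ratio of two observations is $-(S-S_0)/(2\theta)$. By (5), efficiency would make it equal to $(t-t_0)\varphi'(\theta)$ plus a constant. Then $t$ would be a nonconstant affine function of $S$, which contradicts $0<t<1$.

By Theorems 2 and 3, for each $N$ there is exactly one efficient model, up to equivalence, with the same prior and the same distribution of $t$. Theorem 2 also applies to the direction-of-arrival example of [2] at every signal-to-noise ratio, including the threshold region.

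### B. Sign and Direction Measurements of a Gaussian Vector

Let $\theta\sim\mathcal N(0,I_M)$, and let $\rho$ be uniform on the sphere of radius $c>0$. An efficient model exists if and only if $c<c_*=\mathrm E|\theta|$.

Necessity is (4) with $g=|\cdot|$. For sufficiency, subtract an affine function so that $g\ge0=g(0)$. The conditional mean of $\theta$ given its direction is $c_*\theta/|\theta|$. Hence $\int g\,d\rho\le(c/c_*)\int g\,d\pi$, which gives (4).

By uniqueness, $\varphi$ can be taken to be radial. The observation therefore has a von Mises-Fisher distribution around $\theta/|\theta|$, with concentration $c|\nabla\varphi(\theta)|$. For $M=1$, every MMSE value in $(1-2/\pi,1)$ is thus an exactly attained WBCRB for a one-bit measurement. The excluded endpoint $1-2/\pi$ is the error of the hard limiter.

### C. Uniform Prior on a Simplex

Let $\theta$ be uniform on the probability simplex, with $\theta_0=1-\sum_{i=1}^M\theta_i$. Let $\rho$ be uniform on the points $t_i=(k_i+1)/(N+M+1)$, where $k_0,\dots,k_M$ are nonnegative integers with sum $N\ge1$. The potential

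$$\varphi(\theta)=(N+M+1)\sum_{i=0}^M\theta_i\log\theta_i$$

makes (5) proportional to $\prod_i\theta_i^{k_i}$ and solves (6). This is multinomial sampling, and by Theorem 3 it is the only efficient model for this pair. Its weight is proportional to $J_D^{-1}$. The closed-form weight of [2] therefore gives equality in (2) here at every sample size.

## VI. Conclusion

For a regular prior, every experiment with a positive likelihood can be replaced by one that attains the matrix WBCRB, without changing the distribution of the MMSE estimate. Consequently, when the bound is loose, the cause lies in the form of the likelihood and cannot be attributed to the prior or to the level of accuracy alone.

One case of uniqueness remains open: $M\ge2$, with a potential that is not $\pi$-integrable. Our proof compares the Jensen gaps of one convex function under two couplings, and these gaps can differ for nonintegrable functions [19]. We have also not classified degenerate efficient models, or proved smoothness of the solution for vector priors that are not regular.

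## Appendix A: Proof of Theorem 1

Put $K=CW$. This matrix is $C^1$ and has a positive determinant. By (3) and continuity, for almost every $x$,

$$K\nabla f+f\operatorname{div}K=(t-\theta)f\quad\text{on }\Omega.\tag{11}$$

The identity also holds where $f=0$, because $\nabla f=0$ there. Along each segment it is a homogeneous linear differential equation. Since $f(x,\cdot)$ is not identically zero, it is positive throughout $\Omega$.

Choose such observations $x_0,\dots,x_M$ with affinely independent estimates $t_0,\dots,t_M$. Define $\eta(\theta)$ by

$$(t_k-t_0)\cdot\eta(\theta)=\log\frac{f(x_k,\theta)}{f(x_0,\theta)},\qquad k=1,\dots,M.$$

By (11), the right side has gradient $K^{-1}(t_k-t_0)$. Hence $\eta\in C^2$, and its Jacobian satisfies $(D\eta)^T=K^{-1}$.

The cofactor matrix of $D\eta$ is $K/\det K$, and its rows are divergence-free by Piola's identity. Thus

$$\operatorname{div}K=K\nabla\log\det K,\tag{12}$$

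and (11) becomes

$$\nabla\log(f\det K)=(D\eta)^T(t-\theta).\tag{13}$$

Define $\varphi=\log\big(f(x_0,\cdot)\det K\big)-(t_0-\theta)\cdot\eta$. Then (13) gives $\nabla\varphi=\eta$. It follows that $\varphi\in C^3$ and that $K=(\nabla^2\varphi)^{-1}$ is symmetric.

The matrix $C$ is a product of two positive-definite matrices, so its eigenvalues are positive. The symmetric matrix $W^{-1/2}KW^{-1/2}$ is similar to $KW^{-1}=C$. Therefore $K\succ0$.

For general $x$, (13) shows that $\log(f\det K)-\varphi-(t-\theta)\cdot\nabla\varphi$ has zero gradient. This is (5). Finally, the ratios of (5) at $t_k$ and $t_0$ determine $\nabla\varphi$ up to a constant. ∎

## Appendix B: Proof of Theorem 6, Parts 1 and 2

**Necessity.** For a solution, the densities $q_t$ are mutually equivalent. The conditional distributions of $\theta$ are therefore equivalent to $\pi$, which gives the pair in Part 1.

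Suppose that the two sides of (4) are equal. Then, for almost every $t$, the function $g$ agrees $\pi$-almost everywhere with a supporting affine function at $t$. By convexity, $g$ is affine on $\Omega$. Hence $\rho\prec\pi$.

**Sufficiency.** Translate so that $\pi$ is centered; then $0\in\Omega$. Fix a pair with $\mathrm E[\theta|t]=t$. In Part 1 this is the given pair, and in Part 2 it is supplied by Strassen's theorem [12].

Adding an affine function to $\varphi$ translates $U$ and adds a constant to it, so it preserves solutions. We call $\varphi$ *normalized* if $\varphi\ge0=\varphi(0)$. Step 1 below adapts the functional of [13], [14]. The use of a Jensen gap for compactness in Step 3 comes from martingale transport; see [16].

*Step 1: A finite problem.* Let $\pi'=\sum_jp_j\delta_{a_j}$ be centered, with $p_j>0$ and distinct atoms whose convex hull $P$ has nonempty interior. Let $\rho'$ be centered and finitely supported in the interior of $P$. Assume that for some $\varepsilon>0$,

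$$\int g\,d\rho'\le(1-\varepsilon)\int g\,d\pi'\quad\text{for all normalized convex }g.\tag{14}$$

We show that $(\pi',\rho')$ has a solution. For a vector $y$, define

$$U_y(\eta)=\max_j(a_j\cdot\eta-y_j),\qquad Q(y)=\sum_jp_jy_j-\int\log Z_y(t)\,\rho'(dt),$$

where $Z_y$ is given by (7). The function $U_y$ is Lipschitz and satisfies S1. Dominated convergence gives

$$\frac{\partial Q}{\partial y_j}=p_j-\int q_t\{\nabla U_y=a_j\}\,\rho'(dt).$$

A minimizer of $Q$ therefore satisfies S2.

Let $\varphi=U_y^*$. Replacing each $y_j$ by $\varphi(a_j)\le y_j$ leaves $U_y$ unchanged and does not increase $Q$. Adding an affine function to $\varphi$ leaves $Q$ unchanged. We may thus assume that $y_j=\varphi(a_j)$ with $\varphi$ normalized.

Put $R=\max_jy_j$. If $P$ contains the ball of radius $r$ around $t$, then

$$t\cdot\eta-U_y(\eta)\le\min\{\varphi(t),\,R-r|\eta|\}.$$

Hence $Z_y(t)\le c\,e^{\varphi(t)}(1+R)^M$ on $\operatorname{supp}\rho'$, with $c$ independent of $y$. By (14),

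$$Q(y)\ge\varepsilon R\min_jp_j-M\log(1+R)-\log c.$$

A normalized minimizing sequence is therefore bounded, and a minimizer exists.

*Step 2: Discretization.* Let $\mathcal G_n$ and $\mathcal H_n$ be finite $\sigma$-fields increasing to $\sigma(t)$ and $\sigma(\theta)$, respectively. Define

$$\theta_n=\mathrm E[\theta|\mathcal H_n],\qquad s_n=\mathrm E[\theta_n|\mathcal G_n],\qquad t_n=(1-1/n)s_n.$$

Choose $\mathcal H_n$ so fine that $\mathrm E[\,|\theta_n-\theta|\mid\mathcal G_n]\le1/n$. By martingale convergence, $\theta_n\to\theta$ and $s_n,t_n\to t$, almost surely and in $L^1$. Apply the same theorem to a countable convergence-determining family of bounded Lipschitz functions. It shows that, almost surely, the distribution of $\theta_n$ given $\mathcal G_n$ converges weakly to that of $\theta$ given $t$.

For large $n$, the distributions of $\theta_n$ and $t_n$ meet the assumptions of Step 1 with $\varepsilon=1/n$. Let $U_n$ be a solution with normalized potential $\varphi_n$. Note that $\varphi_n=+\infty$ outside $\overline\Omega$. Since $\varphi_n(t_n)\le\varphi_n(s_n)$, averaging (9) gives

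$$\mathrm E\varphi_n(\theta_n)-\mathrm E\varphi_n(s_n)\le M.\tag{15}$$

*Step 3: A subsequence of $\varphi_n$ is locally bounded on $\Omega$.* We use the following observation.

(O) Suppose that $\mu_n\to\mu$ weakly, $\operatorname{supp}\mu=\operatorname{supp}\pi$, and $g_n\ge0$ are convex with $\sup_n\int g_n\,d\mu_n<\infty$. Then on each compact subset of $\Omega$, the $g_n$ are uniformly bounded for large $n$.

To prove it, place the compact set in the interior of the convex hull of finitely many points of $\operatorname{supp}\pi$. It stays in the hull when these points move within small balls. The $\mu_n$-masses of the balls are bounded below for large $n$. Each ball therefore contains a point at which $g_n$ is bounded independently of $n$, and convexity proves (O).

Taking $g_n=0$ on the domain of $\varphi_n$ and $+\infty$ elsewhere shows that these domains eventually contain any compact subset of $\Omega$. There are now three cases.

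(a) *The conditional distribution has full support with positive probability.* By (15) and Fatou's lemma,

$$\liminf_n\big(\mathrm E[\varphi_n(\theta_n)|\mathcal G_n]-\varphi_n(s_n)\big)<\infty\quad\text{a.s.}$$

Fix one outcome at which this holds, the convergences of Step 2 hold, $t\in\Omega$, and the conditional distribution has full support. Let $\ell_n$ be an affine function supporting $\varphi_n$ at $s_n$. By (O), a subsequence of $g_n=\varphi_n-\ell_n$ is locally bounded. Since $-\ell_n$ supports $g_n$ at $0$, the functions $\ell_n$ are locally bounded, and so are the $\varphi_n$.

(b) *$M=1$ and $\rho\prec\pi$.* Here (15) reads

$$\int\big(\mathrm E|\theta_n-a|-\mathrm E|s_n-a|\big)\,\varphi_n''(da)\le2M.$$

The integrand is nonnegative. It converges uniformly to $\mathrm E|\theta-a|-\mathrm E|t-a|$, which is continuous and positive on $\Omega$. The measures $\varphi_n''$ are thus locally bounded, and so are the normalized $\varphi_n$.

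(c) *$\operatorname{supp}\rho$ is compact in $\Omega$ and $\rho\prec\pi$.* For large $n$, the $s_n$ lie in a fixed compact subset of $\Omega$. Put $\lambda_n=\mathrm E\varphi_n(\theta_n)$. If $\lambda_n$ has a bounded subsequence, apply (O).

Otherwise, (O) gives a subsequence of $\varphi_n/\lambda_n$ that converges locally uniformly on $\Omega$ to a normalized convex $g$. Extend $g$ as in Step 4 below, so that the convergence is epigraphical. Fatou's lemma gives $\mathrm Eg(\theta)\le1$, while (15) gives $\mathrm Eg(t)\ge1$. Thus $g$ is not zero on $\Omega$, and being normalized, it is not affine there. This contradicts (4).

*Step 4: The limit.* Pass to a subsequence along which $\varphi_n\to\varphi$ locally uniformly on $\Omega$. Extend $\varphi$ by lower semicontinuity to $\overline\Omega$, and by $+\infty$ outside.

We use two facts about convex functions [21, Theorems 7.17 and 11.34]. First, if the domain of the limit has nonempty interior, epigraphical convergence is equivalent to convergence on a dense set, and it implies locally uniform convergence in that interior. Second, conjugation preserves epigraphical convergence.

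It follows that $U_n$ converges epigraphically to $U=\varphi^*$. In particular, $U_n\to\infty$ outside the domain of $U$. On the interior $D$ of that domain, $U_n\to U$ locally uniformly and $\nabla U_n\to\nabla U$ almost everywhere. Hence $e^{-U_n}\to e^{-U}$ almost everywhere, whether or not $D$ is empty.

Since $t_n\to t\in\Omega$, Step 3 gives $t_n\cdot\eta-U_n(\eta)\le c-r|\eta|$ for large $n$, with constants $c$ and $r>0$ that depend on the outcome. Therefore $Z_n(t_n)\to Z(t)<\infty$ almost surely.

Let $q^n$ denote the density (7) for $U_n$ at $t_n$, and put $d_n=\int|\nabla U_n-t_n|\,q^n\,d\eta$. Then $\mathrm Ed_n\le2\mathrm E|\theta|$, so $\liminf d_n<\infty$ almost surely. By (10), $Z_n(t_n)\ge(e\,d_n)^{-M}$. Hence $Z(t)>0$, the set $D$ is nonempty, and $q^n\to q_t$ almost everywhere and in $L^1$.

For bounded continuous $g$, we may now pass to the limit in $\mathrm Eg(\theta_n)=\mathrm E\int g(\nabla U_n)\,q^n\,d\eta$. This proves S2.

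To prove S1, consider $G_n=q^n\nabla U_n$ and $G=q_t\nabla U$ as functions of the outcome and of $\eta$, with $G=0$ outside $D$. We have $G_n\to G$ almost everywhere for $\eta\in D$, and

$$\|G_n\|_1=\mathrm E|\theta_n|\to\mathrm E|\theta|=\|G\|_1.$$

By Fatou's lemma, the mass of $G_n$ outside $D$ tends to zero. By the Riesz-Scheffé lemma, $G_n\to G$ in $L^1$. Along a further subsequence, $\nabla q^n=t_nq^n-G_n$ converges in $L^1(\mathbb R^M)$ almost surely. Thus $q_t\in W^{1,1}(\mathbb R^M)$.

Finally, let $B$ be open with compact closure in $\Omega$. By (15) and the conditional Jensen inequality,

$$\mathrm E[1_{\{s_n\in B\}}\varphi_n(\theta_n)]\le M+\sup_B\varphi_n.$$

Epigraphical convergence and Fatou's lemma give $\mathrm E[1_{\{t\in B\}}\varphi(\theta)]<\infty$. This proves the last claim of Part 1. ∎

## Appendix C: Proof of Theorem 6, Part 3

Let $U_0,U_1$ be solutions, with potentials $\varphi_i$ and normalizing constants $Z_i$. Let $\pi_t^i$ be the conditional distribution of $\theta$ under $U_i$. Each $\varphi_i$ is finite $\pi$-almost everywhere, and hence on $\Omega$.

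*An inequality at fixed $t$.* Suppose that S1 holds for $U_0$ at $t$. For any convex $U$ with $Z(t)>0$,

$$\log Z(t)-\log Z_0(t)\le\int(U^*-\varphi_0)\,d\pi_t^0.\tag{16}$$

This is [13, Theorem 8]. We repeat its argument to check that S1 suffices.

Restrict $e^{t\cdot\eta-U}$ to a large ball, and let $Z_B>0$ be its integral there. Let $\nabla g$ be the Brenier map from $q_t^0$ to the normalized restriction, with $g$ convex and Lipschitz on $\mathbb R^M$. Put $\theta=\nabla U_0(\eta)$. The almost-everywhere change-of-variables formula [22] gives

$$\log\frac{Z_B}{Z_0(t)}=t\cdot(\nabla g-\eta)-U(\nabla g)+U_0(\eta)+\log\det\nabla^2g.$$

By Fenchel's inequality and $\log\det A\le\operatorname{tr}A-M$, the right side is at most

$$(U^*-\varphi_0)(\theta)+[\eta\cdot(\theta-t)-M]+[\Delta g-(\theta-t)\cdot\nabla g].$$

The first bracket has zero mean by (8). The second has zero mean when $g$ is mollified, because $q_t^0\in W^{1,1}$. By Fatou's lemma, its mean is nonpositive for $g$ itself. Letting the ball grow proves (16).

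*Averaging over $t$.* For convex $g$, define the Jensen gap $\Gamma_i(g,t)=\int g\,d\pi_t^i-g(t)\ge0$. Apply (16) with $U=U_1$, and again with the two solutions exchanged. The two nonnegative deficits add up to

$$\Gamma_0(\varphi_1,t)-\Gamma_1(\varphi_1,t)+\Gamma_1(\varphi_0,t)-\Gamma_0(\varphi_0,t).\tag{17}$$

The subtracted terms are at most $M$ by (9). We claim that $\int\Gamma_i(\varphi_j,t)\,\rho(dt)$ does not depend on $i$.

- If $\varphi_j$ is $\pi$-integrable, the integral equals $\int\varphi_j\,d\pi-\int\varphi_j\,d\rho$.
- If $\operatorname{supp}\rho$ is compact in $\Omega$, then $\varphi_j$ is bounded on it. By (9) it is $\pi$-integrable, and the previous case applies.
- If $M=1$, write $\varphi_j$ on $\overline\Omega$ as an affine function plus a mixture of the functions $(\theta-a)_+$ and $(a-\theta)_+$. By Tonelli's theorem, the integral equals $\frac12\int_\Omega(\mathrm E|\theta-a|-\mathrm E|t-a|)\,\varphi_j''(da)$.

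Thus (17) integrates to zero, and both deficits vanish for almost every $t$.

*The equality case.* Fix such a $t$, and let $U=(\frac12\varphi_0+\frac12\varphi_1)^*$. Equality in (16) for $U_1$, together with (16) for $U$, gives $Z(t)\le\sqrt{Z_0(t)Z_1(t)}$. Since $U(\frac{a+b}2)\le\frac12U_0(a)+\frac12U_1(b)$, the Prékopa-Leindler inequality gives the reverse.

By Dubuc's theorem [23], equality in that inequality forces $e^{t\cdot\eta-U_1}$ to be a multiple of a translate of $e^{t\cdot\eta-U_0}$. Hence $U_1(\eta)=U_0(\eta-b)+c$, and the potentials differ by an affine function. ∎

## Appendix D: Proofs of Theorems 2 and 3

*A nondegenerate efficient model gives a solution.* Extend its potential by lower semicontinuity to $\overline\Omega$ and by $+\infty$ outside, and put $U=\varphi^*$. The map $\nabla\varphi$ is a diffeomorphism from $\Omega$ onto an open set $D'$, with inverse $\nabla U$. By (5), the posterior density of $\eta$ is $q=1_{D'}e^{t\cdot\eta-U}/Z(t)$.

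Transfer the cutoffs of C2 to $D'$ by setting $\tilde\chi_k=\chi_k\circ\nabla U$. Their gradients are $CW\nabla\chi_k$, so $\int|\nabla\tilde\chi_k|\,q\to0$. Hence $\tilde\chi_kq\to q$ in $W^{1,1}(\mathbb R^M)$, and $\nabla q=(t-\nabla U)q$.

Let $D\supseteq D'$ be the interior of the domain of $U$. On this connected set, $qe^{U-t\cdot\eta}=1_{D'}/Z(t)$ has zero weak gradient. Therefore $D'$ has full measure in $D$, and $q=q_t$. Conditions S1 and S2 follow.

*For a regular prior, a solution is smooth.* The marginal density of $\eta$ on $D$ is $p=e^{\Lambda-U}$, where

$$\Lambda(\eta)=\log\int e^{t\cdot\eta}Z(t)^{-1}\rho(dt).$$

This log-Laplace transform is convex and finite almost everywhere on $D$, so it is finite and smooth on $D$. Thus $p$ is positive and continuous there. We show that $\nabla U:D\to\Omega$ is a $C^2$ diffeomorphism.

For $M=1$, $U'$ is the monotone map between two positive continuous densities on intervals. The equation $U''=e^{\Lambda-U}/f_\theta(U')$ then gives $U\in C^3$ and $U''>0$.

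For $M\ge2$, we first show that $D=\mathbb R^M$. Choose $t$ such that S1 holds and $\int e^{a|\nabla V|}q_t<\infty$, where $V=-\log q_t$. On almost every line parallel to a coordinate axis, $q_t$ has a continuous version and $e^{a|V'|}q_t$ is integrable. On the part of such a line inside $D$, the inequality $z\le e^z$ gives

$$a|V'|\le V+e^{a|V'|}q_t.$$

By Gronwall's lemma, $V$ stays bounded on bounded intervals of that part. Continuity of $q_t$ then rules out a finite endpoint. The open convex set $D$ thus contains a line in each coordinate direction, so $D=\mathbb R^M$. In particular, $p$ is locally doubling.

We now use a theorem of Figalli and Jhaveri [20]. Suppose that two locally doubling probability densities are positive on open convex sets $X$ and $Y$, respectively, and vanish outside them. Then any convex function whose gradient transports the first to the second is strictly convex on $X$. Applied in both directions, this shows that $U$ is strictly convex on $\mathbb R^M$ and that $\varphi$ is strictly convex on $\Omega$.

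Since $\nabla U\in\Omega$ almost everywhere, the domain of $\varphi$ lies in $\overline\Omega$. A subgradient of $U$ on $\partial\Omega$ would make $U$ affine along a ray in a normal direction, which is impossible. All subgradients therefore lie in $\Omega$, and they are unique by strict convexity of $\varphi$. Hence $\nabla U$ is a homeomorphism onto $\Omega$, and $U$ is a strictly convex Alexandrov solution of

$$\det\nabla^2U=e^{\Lambda-U}/f_\theta(\nabla U).$$

By Caffarelli's interior estimates [24], such a solution is locally $C^{1,\alpha}$ when the right side is positive and continuous. It is locally $C^{2,\alpha}$ when the right side is also Hölder continuous. Applying these in turn, followed by Schauder estimates, gives $U\in C^\infty$ and $\nabla^2U\succ0$.

*A smooth solution gives an efficient model.* Let the observation be $t\sim\rho$. Let the joint density, with respect to $\rho$ and Lebesgue measure, be

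$$f(t,\theta)=q_t(\nabla\varphi(\theta))\det\nabla^2\varphi(\theta).$$

By S2, its prior is $\pi$. With $W=(\nabla^2\varphi)^{-1}$, identity (12) gives $\psi=t-\theta$, which is square-integrable.

In the variable $\eta$, C2 asks for cutoffs with $\int|\nabla\tilde\chi_k|\,q_t\to0$. If $D=\mathbb R^M$, dilations of a fixed cutoff suffice. If $M=1$ and $D$ has a finite endpoint, $q_t$ tends to zero there by S1, so linear ramps suffice.

For the remaining part of C1, integrate $\psi_if$ by parts against $\chi_kR\tanh(\theta_i/R)$. Fatou's lemma, first in $k$ and then in $R$, gives

$$\mathrm EW_{ii}\le\mathrm E\big[|\theta_i|\,|\theta_i-t_i|\big]<\infty.$$

Thus $W$ is admissible. Since the estimation error equals $\psi$, equality holds in (2).

*Conclusion of the proofs.* In Theorem 2, statement 1 implies statement 2 by (5). Under statement 2, the distribution of $\theta$ given $t$ is a mixture of posteriors, so it has full support with positive probability. Part 1 of Theorem 6 gives a solution, and the construction above gives an efficient model. Nondegeneracy was not used in this direction. The criterion $\rho\prec\pi$ follows from Part 2.

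The uniqueness claims of Theorem 3 follow from Part 3, because (5) is unchanged when an affine function is added to $\varphi$. For the last claim, Part 1 gives a solution with $\mathrm E[\varphi(\theta)|x]<\infty$ almost surely in the original experiment. If one of these posteriors dominates a positive multiple of $\pi$, then $\varphi$ is $\pi$-integrable. ∎

## References

[1] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[2] O. Aharon and J. Tabrikian, "Asymptotically tight Bayesian Cramér-Rao bound," arXiv:2311.13834.

[3] R. A. Wijsman, "On the attainment of the Cramér-Rao lower bound," *Ann. Statist.*, vol. 1, 1973.

[4] A. A. Borovkov and A. I. Sakhanenko, "On estimates of the expected quadratic risk," *Probab. Math. Statist.*, vol. 1, 1980.

[5] B. Z. Bobrovsky, E. Mayer-Wolf, and M. Zakai, "Some classes of global Cramér-Rao bounds," *Ann. Statist.*, vol. 15, 1987.

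[6] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

[7] M. Tsang, "Physics-inspired forms of the Bayesian Cramér-Rao bound," arXiv:2007.04849.

[8] E. H. Young, "The augmented van Trees inequality," arXiv:2603.04686.

[9] K. Koike, "Attainments of the Bayesian information bounds," *Comm. Statist. Theory Methods*, vol. 50, 2021.

[10] L. Bacharach, C. Fritsche, U. Orguner, and E. Chaumette, "Some results on tighter Bayesian lower bounds on the mean-square error," arXiv:1907.09509.

[11] P. Diaconis and D. Ylvisaker, "Conjugate priors for exponential families," *Ann. Statist.*, vol. 7, 1979.

[12] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[13] D. Cordero-Erausquin and B. Klartag, "Moment measures," *J. Funct. Anal.*, vol. 268, 2015; arXiv:1304.0630.

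[14] R. J. Berman and B. Berndtsson, "Real Monge-Ampère equations and Kähler-Ricci solitons on toric log Fano varieties," *Ann. Fac. Sci. Toulouse Math.*, vol. 22, 2013.

[15] M. Fathi, "Stein kernels and moment maps," *Ann. Probab.*, vol. 47, 2019.

[16] J. Backhoff-Veraguas, M. Beiglböck, W. Schachermayer, and B. Tschiderer, "Existence of Bass martingales and the martingale Benamou-Brenier problem in $\mathbb R^d$," arXiv:2306.11019.

[17] M. Nutz and J. Wiesel, "On the martingale Schrödinger bridge between two distributions," arXiv preprint, 2024.

[18] R. J. Berman, "Analytic torsion, vortices and positive Ricci curvature," arXiv preprint, 2010.

[19] M. Beiglböck, M. Hasenbichler, and G. Pammer, "Bass martingales need not stretch," arXiv:2611.06758.

[20] A. Figalli and Y. Jhaveri, "Regularity properties of monotone measure-preserving maps," arXiv:2305.09001.

[21] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

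[22] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.

[23] S. Dubuc, "Critères de convexité et inégalités intégrales," *Ann. Inst. Fourier*, vol. 27, 1977.

[24] A. Figalli, *The Monge-Ampère Equation and Its Applications*. European Mathematical Society, 2017.
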